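\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bs}{\bar\sigma}

\begin{document}

\title{Nonparametric detection of percolation\\ in noisy images of arbitrary objects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An arbitrary black and white picture on an $N\times N$ piece of the triangular lattice is observed once, with additive i.i.d.\ noise of mean zero, variance at most $\sigma^2$ and otherwise unknown law. We ask whether the \emph{noise-free} picture has a black left-right crossing or a white top-bottom crossing. No shape is prescribed for the object or the background. We only require that the crossing colour has electrical conductance at least $\kappa$. For fixed $\sigma$, the smallest $\kappa$ that permits a consistent answer is of order $\log(2+\sigma)/\log N$. If $\sigma\to\infty$ and $\log N/\log\sigma$ tends to infinity or to a non-integer limit greater than one, there is a sharp threshold at $\kappa=1/\lceil\log N/\log\sigma\rceil$. It is attained in $O(N^2\log^3N)$ operations by an algorithm that knows neither the law nor the level of the noise. For $\sigma=N^\gamma$, with $1/\gamma>1$ not an integer, we also find the exact limiting minimax error of estimating the effective conductivity of the picture.
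\end{abstract}

\section{Introduction}\label{sec:intro}

Often the presence of an object in an image is not in doubt, and what matters is whether it goes through. An engineer wants to know whether the cracks in a wall connect its two faces. A geologist wants to know whether the pores of a rock form a channel, and how well the channel conducts. In such images both phases may be spread over the whole screen and interlaced at the scale of single pixels. If the noise is strong, such an image cannot be reconstructed, and smoothing erases the very details on which its connectivity depends.

We show that the connectivity of the underlying picture can nevertheless be decided, provided that the crossing conducts well enough, and we determine how well it has to conduct.

\subsection{Related work}

Our starting point is the paper of \citet{LWD}. They threshold the image and search for large clusters on the triangular lattice. As this lattice is self-matching, their test is consistent at every level of a symmetric non-degenerate noise of unknown law. Two restrictions are used in their proof. The object has to contain a solid square of side much larger than $\log N$, and under the null hypothesis the picture is blank. Related cluster tests are studied by \citet{LW} and \citet{AG}. Thin objects are treated by \citet{ACHZ}, \citet{ACD} and \citet{CZ}, again against a blank picture. Minimax results on topological inference, such as those of \citet{BRSSW}, concern regular sets that can be reconstructed. \citet{EY} reduce the error in solving an elliptic system with a noisy operator by shrinkage. We know of no earlier minimax result on the connectivity or the conductivity of an arbitrary picture seen through noise.

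Several of our tools come from elsewhere. The spectral representation of conductivity is due to \citet{Bergman} and \citet{GP}. The bounds obtained from its moments, planar duality, and the use of laminates of laminates to realize a given spectral measure are described by \citet{Milton}. Chebyshev polynomials are used in that theory by \citet{MMP}. Building on \citet{BR}, \citet{JK} bound the quantum query complexity of planar connectivity by primal and dual resistances. Their bound implies that a separating polynomial of degree $O(1/\kappa)$ exists, and our Proposition~\ref{prop:fejer} gives one explicitly. The pairing of polynomial approximation with moment matching follows \citet{LNS} and \citet{CL}. Adding noise and extrapolating back is the idea of \citet{CS}. Singular integral estimates were applied to fluctuations of conductance by \citet{BSW}, among others.

\subsection{Main contributions}

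We drop both the solid square and the blank background, and we do not need symmetry of the noise. Each hypothesis contains every picture in which the corresponding colour crosses the screen with conductance at least $\kappa$. The noise is i.i.d.\ and centred, with variance at most $\sigma^2$.

The main result, Theorem~\ref{thm:threshold}, gives the detection boundary. It has order $\log(2+\sigma)/\log N$ for fixed $\sigma$. A crossing that hinges on a single pixel can already have conductance of order $1/\log N$, so noise of any fixed level costs only a constant factor more than uncertainty about one pixel. For growing $\sigma$ the boundary is the staircase $1/\lceil\log N/\log\sigma\rceil$, with the exact constant, provided that $\log N/\log\sigma$ tends to infinity or to a non-integer greater than one.

Theorem~\ref{thm:estimation} explains the staircase. Every picture has a spectral measure, which determines its conductivity at all contrasts. If $\sigma=N^\gamma$ and $1/\gamma>1$ is not an integer, the data reveal the moments of this measure of order less than $1/\gamma$, and in the worst case nothing more about it. This yields a closed formula for the minimax error of estimating the conductivity. For fixed $\sigma$ the minimax rate over a range of contrasts is a power of $N$, whose exponent we find up to an absolute factor.

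\subsection{Outline}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:thr} introduces the thresholded pictures and the test statistic. The algorithm and the main theorems are in Section~\ref{sec:detection}. Section~\ref{sec:example} describes the hardest pictures, and Section~\ref{sec:proofs} contains the proofs. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\section{Statistical model}\label{sec:model}

Let $N\ge3$. A pixel is a point $v=(i,j)$ of $\{1,\dots,N\}^2$, in column $i$ and row $j$. Two pixels are neighbours if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. A \emph{picture} is an array $X=(X_v)$ of ones (black) and zeros (white). We observe
\begin{equation}\label{eq:model}
Y_v=X_v+\sigma\varepsilon_v,\qquad \varepsilon_v\ \text{i.i.d.\ with law }F,\qquad \E\varepsilon_v=0,\quad \E\varepsilon_v^2\le1 .
\end{equation}
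The picture $X$, the law $F$ and the level $\sigma>0$ are unknown. We write $\bs=2+\sigma$.

One pixel can decide whether $X$ has a crossing, so some margin between the hypotheses is necessary. We measure it with the usual finite difference network. Its nodes are the points $(i,j)$ with $0\le i\le N$ and $1\le j\le N$. Pixel $(i,j)$ \emph{owns} the edge from $(i-1,j)$ to $(i,j)$ and, if $i,j<N$, the edge from $(i,j)$ to $(i,j+1)$. An edge $b$ takes the colour $\chi_b\in\{0,1\}$ of its owner. For $0\le\delta\le1$ put $g_\delta(q)=\delta+(1-\delta)q$ and
\[
K_\delta(X)=\min\Big\{\sum_b g_\delta(\chi_b)\,(\nabla u(b))^2:\ u(0,\cdot)=0,\ u(N,\cdot)=1\Big\},
\]
where $\nabla u(b)$ is the increment of $u$ along $b$. This is the effective conductivity when black edges have conductance $1$ and white edges have conductance $\delta$.

\begin{definition}
Let $X^\dagger_{ij}=1-X_{ji}$. The \emph{black conductance} of $X$ is $B(X)=K_0(X)$, and its \emph{white conductance} is $W(X)=B(X^\dagger)$.
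\end{definition}

Pixels whose edges share a node are neighbours. The converse holds unless both pixels lie in column $N$. Hence $B(X)>0$ exactly when $X$ has a black left-right crossing, and $W(X)>0$ exactly when it has a white top-bottom crossing. The black picture has $B=1$ and the blank picture has $W=1$. For $0<\kappa\le1$ we test
\[
H_0:\ W(X)\ge\kappa\qquad\text{against}\qquad H_1:\ B(X)\ge\kappa .
\]
The \emph{risk} of a test is the sum of its largest error probabilities under $H_0$ and under $H_1$.

Let $G$ be the space of edge functions $\nabla u$ with $u$ zero on column $0$ and constant on column $N$. Let $\Pi$ be the orthogonal projection onto $G$. Let $\ee\in G$ equal $1/N$ on horizontal edges and $0$ on vertical edges, so that $\|\ee\|_2=1$. We regard $\chi$ as a multiplication operator and denote by $\nu_X$ the spectral measure of $\Pi\chi\Pi$ at $\ee$. It is a finitely supported probability measure on $[0,1]$, with moments
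\begin{equation}\label{eq:moments}
M_k(X)=\int q^k\,d\nu_X(q)=\langle\ee,(\Pi\chi)^k\ee\rangle .
\end{equation}
Thus $M_k$ is a polynomial of degree at most $k$ in the pixels, with values in $[0,1]$. For a probability measure $\nu$ on $[0,1]$ write $I_\delta(\nu)=\int d\nu/g_\delta$. The following is a discrete form of the classical representation.

\begin{proposition}\label{prop:spectral}
For every picture and every $\delta\in[0,1]$,
\[
1/K_\delta(X)=I_\delta(\nu_X),\qquad W(X)=\nu_X(\{0\}).
\]
In particular, exactly one of $B(X)$ and $W(X)$ is positive.
\end{proposition}

\begin{proof}
For $\nabla u\in G$, the product $\langle\ee,\nabla u\rangle$ is the value of $u$ on column $N$. So $K_\delta$ is the minimum of $\langle w,Aw\rangle$ over $w\in G$ with $\langle\ee,w\rangle=1$, where $A=g_\delta(\Pi\chi\Pi)$. For $\delta>0$ this minimum is $1/\langle\ee,A^{-1}\ee\rangle$. The case $\delta=0$ follows by monotone convergence.

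The unit flows from column $0$ to column $N$ form the set $\ee+G^\perp$. Given such a flow $\theta$, let $w(i,j)$ be its sum over the horizontal edges of the pixels $(i,1),\dots,(i,j)$. This is a bijection onto the functions with $w(\cdot,0)=0$ and $w(\cdot,N)=1$. The two edges of pixel $(i,j)$ carry $w(i,j)-w(i,j-1)$ and $w(i,j)-w(i+1,j)$. Transposing $w$, we find that $W(X)=\min_\theta\|(1-\chi)\theta\|_2^2$. This is the squared distance from $\ee$ to $G^\perp+\operatorname{ran}\chi$. It equals the squared norm of the projection of $\ee$ onto $G\cap\ker\chi$, which is the kernel of $\Pi\chi\Pi$ in $G$.
\end{proof}

We also use Thomson's principle \citep[Chapter 2]{LP}: $1/K_\delta(X)$ is the least energy $\sum_b\theta_b^2/g_\delta(\chi_b)$ of a unit flow $\theta$.

\section{Thresholding and percolation}\label{sec:thr}

\subsection{Thresholding}\label{sec:thresholding}

We use several thresholded pictures, which range from pure noise to a faint copy of $X$. Their moments are then extrapolated to full contrast. The procedure has two parameters, an integer $m\ge2$ and a real number $y\ge\sqrt{\log N}$. Put $r=m-1$.

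First we calibrate the grey scale. Delete the $\lceil y^2\rceil$ observations of largest modulus, add up the others and divide by $N^2$. Let $l$ be a point of $[0,1]\cap N^{-1}\mathbb Z$ nearest to the result. This trimmed mean, in the spirit of \citet{LM}, estimates the fraction of black pixels. For $\omega\in\Omega=\{2^{-j}:1\le2^j\le N\}$, let $z(\omega)$ be $N^{-2}\sum_ve^{\ii\omega Y_v}$ with its real and imaginary parts rounded towards zero to multiples of $1/N$. Choose $\omega\in\Omega$ to maximize $\omega|z(\omega)|$, write $z=z(\omega)$, and set
\begin{equation}\label{eq:f}
f(x)=l+\operatorname{Re}\frac{(e^{\ii\omega x}-z)(1-l+le^{\ii\omega})}{z\,(e^{\ii\omega}-1)},\qquad \Lambda=\frac{10}{\omega|z|}.
\end{equation}
Since $|e^{\ii\omega}-1|\ge\omega/2$, we have $|f-1/2|\le\Lambda/2$. Let $U_v$ be independent uniform variables on $[0,1]$, independent of the data.

\begin{definition}
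For $0\le t\le1$, the \emph{thresholded picture} $Z(t)$ is black at $v$ if
\[
U_v\le\frac12+\frac t\Lambda\Big(f(Y_v)-\frac12\Big).
\]
For $0\le k\le r$, take the polynomial of degree at most $r$ that equals $M_k(Z(t))$ at $t=0,1/r,\dots,1$. Its value at $t=\Lambda$, clipped to $[0,1]$, is the \emph{extrapolated moment} $\widehat M_k$. If $z=0$, we set $\widehat M_k=0$.
\end{definition}

\subsection{Percolation}

The picture $Z(0)$ is critical site percolation on the triangular lattice. For a fixed calibration, $Z(t)$ is a site percolation with one probability on the object and another on the background. We make no use of its clusters. Instead, we show that a few moments of a picture tell which colour percolates. Let $T_m$ be the Chebyshev polynomial, and put
\[
p_m(q)=\frac{1-T_m(1-2q)}{2m^2q}=\sum_{k=0}^{m-1}p_{m,k}\,q^k .
\]
The coefficients of $T_m(1-2q)$ alternate in sign, so $\sum_k|p_{m,k}|\le T_m(3)\le6^m$.

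\begin{proposition}\label{prop:fejer}
For every picture,
\[
W(X)\ \le\ \sum_{k=0}^{m-1}p_{m,k}M_k(X)\ \le\ \frac1{m^2B(X)} .
\]
\end{proposition}

\begin{proof}
For $q=\sin^2\varphi$ we have $p_m(q)=\sin^2(m\varphi)/(m^2\sin^2\varphi)$, the Fej\'er kernel. Hence $\mathbf 1\{q=0\}\le p_m(q)\le1/(m^2q)$ on $[0,1]$. Integrate against $\nu_X$ and use Proposition~\ref{prop:spectral}.
\end{proof}

\section{Crossing detection}\label{sec:detection}

Proposition~\ref{prop:fejer} leads to Algorithm~\ref{alg}. Its only inputs are the data, $m$ and $y$. In the operation count, arithmetic on real numbers, complex exponentials and uniform random numbers have unit cost.

\begin{algorithm}[ht]
\caption{Crossing detection}\label{alg}
\begin{description}
\item[Step 0.] Compute the calibration \eqref{eq:f}.
\item[Step 1.] Form the thresholded pictures $Z(0),Z(1/r),\dots,Z(1)$.
\item[Step 2.] Compute their moments by \eqref{eq:moments}, and then $\widehat M_0,\dots,\widehat M_r$.
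\item[Step 3.] If $\sum_kp_{m,k}\widehat M_k<1/m$, report a black crossing. Otherwise report a white crossing.
\end{description}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every $\alpha\in(0,1)$ there is a constant $C_\alpha\ge1$ with the following property. Assume \eqref{eq:model}, and let $m\ge2$ and $y\ge\sqrt{\log N}$ satisfy
\begin{equation}\label{eq:cond}
(C_\alpha\bs)^{m-1}\,y\le N^{1-\alpha}.
\end{equation}
\begin{enumerate}
\item Algorithm~\ref{alg} needs $O(m^2N^2\log N)=O(N^2\log^3N)$ operations.
\item For every $F$ and every $X$ with $\max\{B(X),W(X)\}\ge(1+\alpha)/m$, its answer is wrong with probability at most $Ce^{-y^2}$.
\end{enumerate}
\end{theorem}

The next theorem shows that the algorithm is optimal. Call a sequence $\kappa=\kappa_N$ \emph{attainable} if the risk of Algorithm~\ref{alg}, with suitable $m$ and $y$ satisfying \eqref{eq:cond}, tends to zero uniformly in $F$. The lower bounds apply to all tests, and hold when the noise is standard Gaussian and $\sigma$ is known.

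\begin{theorem}\label{thm:threshold}
\begin{enumerate}
\item Let $\sigma=\sigma_N\to\infty$. Suppose that $\log N/\log\sigma$ tends to infinity or to a non-integer number greater than $1$. Put
\[
\kappa^*=\frac1{\lceil\log N/\log\sigma\rceil}
\]
and fix $\zeta\in(0,1)$. Then $\kappa=(1+\zeta)\kappa^*$ is attainable. For $\kappa=(1-\zeta)\kappa^*$, every test has risk at least $1-o(1)$.
\item There are absolute constants $c$ and $C$ such that the following holds for every fixed $\sigma>0$. The sequence $\kappa=C\log\bs/\log N$ is attainable. For $\kappa=c\log\bs/\log N$, the risk of every test stays bounded away from zero as $N\to\infty$.
\end{enumerate}
\end{theorem}

In the proof, $m$ is a fixed multiple of $1/\kappa$, rounded up, and $y=\sqrt{\log N}$. So the user supplies the margin and needs no information on the noise. Two consequences are close to the setting of \citet{LWD}.

\begin{corollary}\label{cor}
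Fix $\sigma$. With suitable $m$ and $y$, the following statements hold with probability tending to one, uniformly in $X$ and $F$.
\begin{enumerate}
\item If $X$ has at least $CN\sqrt{\log\bs/\log N}$ disjoint black left-right crossings, or that many disjoint white top-bottom crossings, Algorithm~\ref{alg} answers correctly.
\item Fix $\kappa\in(0,1]$ and $b>1/2$, and let $(\log N)^b\le n\le N$. When Algorithm~\ref{alg} is run on every $n\times n$ window, it answers correctly on all windows with $\max\{B,W\}\ge\kappa$ simultaneously.
\end{enumerate}
\end{corollary}

By the second part, the solid square of \citet{LWD} may be replaced by any window in which the object has conductance $\kappa$. Their blank picture may be replaced by any clutter in which all windows have white conductance at least $\kappa$.

We turn to estimation. Let $\Psi$ be a weakly continuous real function of probability measures on $[0,1]$, and put
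\[
E_m(\Psi)=\tfrac12\max\big\{\Psi(\nu)-\Psi(\nu'):\ \nu,\nu'\text{ have equal moments of orders less than }m\big\}.
\]
The main example is $\Psi=-\log I_\delta$ with $\delta>0$, for which $\Psi(\nu_X)=\log K_\delta(X)$. Write $\rho=(1-\sqrt\delta)/(1+\sqrt\delta)$.

\begin{theorem}\label{thm:estimation}
In both parts, the upper bound holds with probability tending to one, uniformly in $X$ and $F$, for an estimator that uses $\sigma$ only to choose $m$. The lower bound holds for standard Gaussian noise.
\begin{enumerate}
\item Fix $m\ge2$, $\zeta>0$ and $\gamma\in(\frac1m,\frac1{m-1})$, and let $\sigma=N^\gamma$. Then $\Psi(\nu_X)$ can be estimated with error at most $E_m(\Psi)+\zeta$. Every estimator has, for some $X$, error at least $E_m(\Psi)-\zeta$ with probability at least $1/2-o(1)$. For $\log K_\delta(X)$ with $0<\delta<1$,
\begin{equation}\label{eq:Em}
E_m=\log\frac{1+\rho^m}{1-\rho^m}.
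\end{equation}
\item Fix $\sigma>0$ and $\delta_0\in(0,1/4]$. Consider estimation of the function $\delta\mapsto\log K_\delta(X)$ in the supremum norm on $[\delta_0,1]$. An error of at most $N^{-c\sqrt{\delta_0}/\log\bs}$ can be achieved. Every estimator has, for some $X$, error at least $N^{-C\sqrt{\delta_0}/\log\bs}$ with probability bounded away from zero as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
We do not determine the sharp constants for fixed $\sigma$, or the behaviour at the jumps of the staircase. We do not claim that the number of crossings in Corollary~\ref{cor} is optimal. The constants in our proofs are large, and we make no claim about images of moderate size.
\end{remark}

\section{Example}\label{sec:example}

We describe the pictures that are hardest to tell apart. Cut the screen into tall blocks. Give each block a random density $q$ with law $\nu$, and fill it with long horizontal dashes, each black with probability $q$. The dashes of a block conduct in parallel and the blocks conduct in series, so the spectral measure should be close to $\nu$. On the other hand, any $k$ pixels of a block depend on $\nu$ only through its first $k$ moments. Lemma~\ref{lem:laminate} makes both statements precise. The extremal choices are
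\[
\nu_a=\frac1m\sum_{j=0}^{m-1}\big(\text{unit mass at }\sin^2(\pi(j+a/2)/m)\big),\qquad a=0,1 .
\]

\begin{proposition}\label{prop:cheb}
The measures $\nu_0$ and $\nu_1$ have equal moments of orders less than $m$. Their non-zero atoms lie in $[m^{-2},1]$. Moreover $\nu_0(\{0\})=1/m$ and $I_0(\nu_1)=m$, and for $0<\delta<1$
\[
I_\delta(\nu_0)=\frac1{\sqrt\delta}\,\frac{1+\rho^m}{1-\rho^m},\qquad
I_\delta(\nu_1)=\frac1{\sqrt\delta}\,\frac{1-\rho^m}{1+\rho^m}.
\]
\end{proposition}

\begin{proof}
The mean of $e^{2\ii k\varphi}$ over the angles $\varphi=\pi(j+a/2)/m$ is $(-1)^{ak/m}$ if $m$ divides $k$, and zero otherwise. Apply this to the powers of $\sin^2\varphi$ and to the Poisson kernel
\[
1/g_\delta(\sin^2\varphi)=\delta^{-1/2}\sum_{k\in\mathbb Z}\rho^{|k|}e^{2\ii k\varphi}.
\]
Letting $\delta\downarrow0$ gives $I_0(\nu_1)=m$. Finally, $\sin(\pi/(2m))\ge1/m$.
\end{proof}

For $m=2$, the measure $\nu_1$ gives fine horizontal stripes and $\nu_0$ gives broad vertical stripes, half of them black in each case. When $\sigma=N^\gamma$ with $\gamma>1/2$, the two cannot be told apart. The first steps of the staircase are as follows.
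\[
\begin{array}{c|ccc}
\gamma&(1/2,1)&(1/3,1/2)&(1/4,1/3)\\\hline
\kappa^*&1/2&1/3&1/4\\
\exp(E_m)\text{ for }\delta=0.01&5.05&3.42&2.62
\end{array}
\]
For $m=2$ and $m=3$, the number $\exp(2E_m)$ is the ratio of the upper and lower bounds of Wiener and of Hashin and Shtrikman, respectively, at volume fraction $1/2$ \citep[see][]{Milton}.

\section{Proofs}\label{sec:proofs}

\subsection{Recovery of the moments}

Extrapolation magnifies errors by a factor of about $\bs^{\,r}$. To reach the exact threshold, we need the moments of a percolation picture to fluctuate by little more than $1/N$, whatever the underlying picture is. This follows from the first lemma.

\begin{lemma}\label{lem:CZ}
For every $p\in(2,\infty)$ there is $A_p\ge1$, independent of $N$, such that $\|\Pi\|_{\ell^p\to\ell^p}\le A_p$. A change of one pixel changes $M_k$ by at most $(2A_p)^kN^{4/p-2}$. The operator $\Pi$ can be applied in $O(N^2\log N)$ operations.
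\end{lemma}

\begin{proof}
We have $\Pi=\ee\ee^{\mathsf T}+\Pi_0$, where $\Pi_0$ projects onto the gradients of functions that vanish on columns $0$ and $N$. The first term is an averaging operator, and hence a contraction of $\ell^p$.

On the torus $(\mathbb Z/2N\mathbb Z)^2$, consider the symmetries $u(i,j)\mapsto-u(-i,j)$ and $u(i,j)\mapsto u(i,1-j)$, with their induced action on antisymmetric functions of oriented edges. Invariant node functions are the extensions of functions on our network that vanish on columns $0$ and $N$. An invariant edge function consists of four signed copies of an edge function on our network, and is zero on the remaining edges. The projection $\Gamma$ onto all gradients of the torus commutes with the symmetries. By averaging, an invariant gradient is the gradient of an invariant function. Therefore $\Pi_0$ is the restriction of $\Gamma$ to invariant edge functions.

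The operator $\Gamma$ is the Fourier multiplier with matrix symbol $d(\xi)d(\xi)^*/|d(\xi)|^2$, where $d(\xi)=(e^{\ii\xi_1}-1,e^{\ii\xi_2}-1)^{\mathsf T}$, and with symbol zero at $\xi=0$. The fast Fourier transform gives the operation count.

We now use Mikhlin's theorem on $\mathbb Z^2$ (see \citealp{Grafakos}, and \citealp{Jodeit} for the passage from $\mathbb R^2$). It states that a $2\pi$-periodic symbol, smooth off the origin, whose derivatives of order $j\le2$ are bounded by $C|\xi|^{-j}$ on $[-\pi,\pi]^2$, defines an operator on $\ell^p(\mathbb Z^2)$ with norm bounded in terms of $C$ and $p$. Multiply our symbol by a smooth cutoff that is $0$ for $|\xi|\le1/N$ and $1$ for $|\xi|\ge2/N$. The derivative bounds hold uniformly in $N$, and the values at the frequencies of the torus do not change. The new symbol is smooth, so its kernel is summable. Apply the $\ell^p(\mathbb Z^2)$ bound to a periodic function restricted to a large box, and let the box grow. This gives the same bound for $\Gamma$.

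It follows that $\|(\Pi\chi)^j\ee\|_\infty\le A_p^j\|\ee\|_p=A_p^jN^{2/p-1}$ for every picture. If $X$ and $X'$ differ in one pixel, then $\chi-\chi'$ is supported on at most two edges, and
\[
M_k(X)-M_k(X')=\sum_{j=0}^{k-1}\big\langle(\Pi\chi)^j\ee,\ (\chi-\chi')(\Pi\chi')^{k-1-j}\ee\big\rangle .
\]
The modulus of this sum is at most $2kA_p^{k-1}N^{4/p-2}$.
\end{proof}

Let $\mathcal L_0,\dots,\mathcal L_r$ be the Lagrange polynomials of the nodes $0,1/r,\dots,1$. For $s\ge1$ and complex $t$ with $|t|\le s$,
\begin{equation}\label{eq:lagrange}
\sum_{a=0}^r|\mathcal L_a(t)|\le\sum_{a=0}^r\frac{(s+1)^rr^r}{a!\,(r-a)!}\le(4es)^r .
\end{equation}

\begin{theorem}\label{thm:moments}
For every $\alpha\in(0,1)$ there is a constant $C'_\alpha$ such that, for all $X$, $F$, $\sigma$, $m\ge2$ and $y\ge\sqrt{\log N}$, with probability at least $1-Ce^{-y^2}$,
\[
\max_{k<m}|\widehat M_k-M_k(X)|\le(C'_\alpha\bs)^{m-1}\,y\,N^{\alpha-1}.
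\]
\end{theorem}

\begin{proof}
Put $\eta=y/N$. The left side is at most $1$. Taking $C_\alpha'$ large, we may therefore assume that $r\le\log_2N$ and that $\bs\eta\le c_0$, where $c_0$ is a small absolute constant.

\smallskip
\emph{I. Calibration.} Let $\lambda=N^{-2}\sum_vX_v$, $k_0=\lceil y^2\rceil$ and $t_0=3\bs/\eta$. Since $\E Y_v^2\le\bs^2$, the expected number of pixels with $|Y_v|>t_0$ is at most $y^2/9$. The probability that there are $k_0$ or more of them is at most $(y^2/9)^{k_0}/k_0!\le e^{-y^2}$. If there are fewer, the trimmed sum differs by at most $k_0t_0$ from the sum of the observations clipped to $[-t_0,t_0]$. Clipping changes each expectation by at most $\bs^2/t_0$. By Bernstein's inequality, the clipped sum is within $C(\bs Ny+t_0y^2)$ of its mean with probability at least $1-2e^{-y^2}$.

Put $\phi(\omega)=\E e^{\ii\omega\sigma\varepsilon_v}$ and $\psi(\omega)=\phi(\omega)(1-\lambda+\lambda e^{\ii\omega})$. Then $\psi(\omega)$ is the mean of $z(\omega)$ before rounding. Apply Hoeffding's inequality, and note that $|\Omega|\le N\le e^{y^2}$. Altogether, with probability at least $1-Ce^{-y^2}$,
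\begin{equation}\label{eq:calib}
|l-\lambda|\le C\bs\eta,\qquad\max_{\omega\in\Omega}|z(\omega)-\psi(\omega)|\le C\eta .
\end{equation}

Assume \eqref{eq:calib}. On $\Omega$ we have $|1-\lambda+\lambda e^{\ii\omega}|\ge\cos(1/2)>4/5$. There is $\omega_0\in\Omega$ with $1/(2\bs)<\omega_0\le1/\bs$, and $|\phi(\omega_0)|\ge1-\omega_0^2\sigma^2/2\ge1/2$. Thus $\omega_0|\psi(\omega_0)|\ge1/(5\bs)$. For small $c_0$, the selected frequency therefore satisfies
\begin{equation}\label{eq:Lambda}
\omega|z|\ge1/(6\bs),\qquad\Lambda\le60\bs .
\end{equation}
For $x\in\{0,1\}$ let $f_x=\int f(x+\sigma u)\,dF(u)$, a function of the triple $\tau=(l,\omega,z)$. Since $e^{\ii\omega x}\phi=\psi+(x-\lambda)\phi\,(e^{\ii\omega}-1)$,
\[
f_x=l+\operatorname{Re}\frac{(\psi-z)(1-l+le^{\ii\omega})}{z\,(e^{\ii\omega}-1)}
+(x-\lambda)\operatorname{Re}\frac{\psi\,(1-l+le^{\ii\omega})}{z\,(1-\lambda+\lambda e^{\ii\omega})}.
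\]
By \eqref{eq:calib} and \eqref{eq:Lambda}, the first fraction is $O(\bs\eta)$ and the second is $1+O(\bs\eta)$. Hence
\begin{equation}\label{eq:f01}
|f_0|+|f_1-1|\le C\bs\eta\le1 .
\end{equation}

\emph{II. Concentration.} Let $\Phi_k(a,b)$ be the expectation of $M_k(Z)$ when the pixels of $Z$ are independent, and are black with probability $a$ where $X_v=0$ and $b$ where $X_v=1$. The function $M_k(Z)$ is a linear combination of products of at most $k$ distinct pixels. So $\Phi_k$ is a polynomial of total degree at most $k$. It is bounded by $1$ on $[0,1]^2$, and $\Phi_k(0,1)=M_k(X)$.

Fix a possible value of $\tau$ with $z\ne0$, and build $Z(t)$ from this deterministic triple. Its pixels are independent, and $\E M_k(Z(t))$ equals
\[
P_{k,\tau}(t)=\Phi_k\Big(\tfrac12+\tfrac t\Lambda(f_0-\tfrac12),\ \tfrac12+\tfrac t\Lambda(f_1-\tfrac12)\Big).
\]
Take $p=4/\alpha$. Lemma~\ref{lem:CZ} and the bounded differences inequality give
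\begin{equation}\label{eq:conc}
|M_k(Z(t))-P_{k,\tau}(t)|\le3y\,(2A_p)^rN^{\alpha-1}
\end{equation}
with probability at least $1-2e^{-18y^2}$. There are at most $N^9\le e^{9y^2}$ choices of $\tau$, $k\le r$ and $t\in\{0,1/r,\dots,1\}$. With probability at least $1-2e^{-y^2}$, the bound \eqref{eq:conc} holds for all of them, and so also for the triple selected from the data.

\smallskip
\emph{III. Extrapolation.} The polynomial $P_{k,\tau}$ has degree at most $r$, and $P_{k,\tau}(\Lambda)=\Phi_k(f_0,f_1)$. By \eqref{eq:lagrange}, \eqref{eq:Lambda} and \eqref{eq:conc}, the extrapolated value before clipping is within
\[
(240e\bs)^r\cdot3y\,(2A_p)^rN^{\alpha-1}
\]
of $\Phi_k(f_0,f_1)$. Applying \eqref{eq:lagrange} in each variable gives $|\Phi_k|\le(12e)^{2r}$ on the complex bidisc of radius $3$. By Cauchy's estimate, its partial derivatives obey the same bound on the bidisc of radius $2$. So \eqref{eq:f01} yields $|\Phi_k(f_0,f_1)-M_k(X)|\le C(12e)^{2r}\bs\eta$. Clipping does not increase the error, and $r\ge1$, so the theorem follows.
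\end{proof}

\subsection{Indistinguishable pictures}

In this subsection the noise is standard Gaussian. For laws $\pi$ and $\pi'$ on pictures, let $Q$ and $Q'$ be the resulting laws of the data, and put
\[
D(\pi,\pi')=\int\big(\sqrt{dQ}-\sqrt{dQ'}\big)^2 .
\]
Recall that $\sqrt D$ is a metric and that $D$ is subadditive over independent components. The total variation distance of $Q$ and $Q'$ lies between $D/2$ and $\sqrt D$.

\begin{definition}
An \emph{$(n,R,\eta)$-pair} consists of laws $\pi_0$ and $\pi_1$ on $n\times n$ pictures such that $W\ge1/R$ almost surely under $\pi_0$, $B\ge1/R$ almost surely under $\pi_1$, and $D(\pi_0,\pi_1)\le\eta$.
\end{definition}

If an $(N,R,\eta)$-pair exists and $\kappa\le1/R$, every test has risk at least $1-\sqrt\eta$. We begin with a standard moment matching bound; compare \citet{WY}.

\begin{lemma}\label{lem:match}
Let $m\ge2$ and $s\le\sigma^2$. If two laws $\pi,\pi'$ on $\{0,1\}^s$ agree on every set of at most $m-1$ coordinates, then $D(\pi,\pi')\le2(s/\sigma^2)^m$.
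\end{lemma}

\begin{proof}
Let $\bar x$ be the common mean, and put $w=(x-\bar x)/\sigma$. Then $|w|^2\le s/\sigma^2\le1$. With respect to the standard Gaussian measure, $(Y-\bar x)/\sigma$ has the density $\xi\mapsto\E_\pi e^{\langle w,\xi\rangle-|w|^2/2}$. By Jensen's inequality it is at least $e^{-1/2}$, and the same holds for $\pi'$. The squared $L^2$ distance between the two densities is
\[
\sum_{k\ge0}\frac{\|\E_\pi w^{\otimes k}-\E_{\pi'}w^{\otimes k}\|^2}{k!}\le4\sum_{k\ge m}\frac{(s/\sigma^2)^k}{k!}\le3(s/\sigma^2)^m .
\]
The quantity $D$ is at most $e^{1/2}/4$ times this.
\end{proof}

Let $\ell$ be an integer. Call a finitely supported probability measure on $[0,1]$ \emph{$\ell$-admissible} if each atom has mass at least $1/\ell$ and each non-zero atom lies in $[\ell^{-2},1]$.

\begin{lemma}\label{lem:laminate}
Let $\ell$ exceed a suitable absolute constant, and let $n\ge\ell^{34}$. To every $\ell$-admissible $\nu$ one can attach a law $\pi_\nu$ on $n\times n$ pictures with the following properties.
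\begin{enumerate}
\item Almost surely, $|K_\delta(X)I_\delta(\nu)-1|\le C/\ell$ for all $\delta\in(0,1]$.
\item If $\nu$ and $\nu'$ have equal moments of orders less than $m$, where $m\ge2$, and if $\sigma^2\ge\ell^{44}$, then
\[
D(\pi_\nu,\pi_{\nu'})\le Cn^2\big((\ell^{44}/\sigma^2)^m+e^{-\ell/3}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{I. Construction.} Put $h=\ell^5$, $L=\ell^{11}$ and $H=\ell^{33}$, so that $L=\ell h^2$ and $H=\ell h^2L^2$. Tile the positive quadrant with \emph{blocks} of $L$ columns and $H$ rows. A horizontal line of blocks is a \emph{band}. Divide each band into \emph{groups} of $h$ consecutive blocks, and also into \emph{lanes} of $h$ consecutive rows. The intersection of a lane with a block is a \emph{slab}.

Independently for each block, draw $q$ from $\nu$. Colour each row of the block (a \emph{dash}) black with probability $q$ and white otherwise, independently. Then repaint the last column of every block black, and after that its top row white.

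Call a group \emph{good} if the following two conditions hold.
\begin{itemize}
\item Every atom $q$ is drawn in it $(1\pm1/\ell)h\nu(\{q\})$ times.
\item Each of its slabs has $(1\pm1/\ell)hq$ black dashes before repainting, where $q$ is the density of the block.
\end{itemize}
Each of these binomial counts has mean zero or at least $\ell^3$. By Chernoff's bound, it leaves its range with probability at most $2e^{-\ell/3}$. In particular, a group is good with positive probability when $\ell$ is large. Let $\pi_\nu$ be the law of the picture on $\{1,\dots,n\}^2$, conditioned on all groups that meet this square being good. The conditioning changes the law by at most $Cn^2e^{-\ell/3}$ in total variation.

Before conditioning, the blocks are independent and have $\ell^{44}$ pixels each. The joint law of $m-1$ pixels of a block is determined by the moments of $\nu$ of orders less than $m$. So the second claim follows from Lemma~\ref{lem:match}, subadditivity and the triangle inequality.

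For the first claim, fix $\delta$ and write $g=g_\delta$ and $I=I_\delta(\nu)$. Note that $1\le I\le1/\delta$. In a good group, the conductances of the $h$ dashes of a slab add up to $(1\pm1/\ell)hg(q)$. Also, the sum $S$ of $1/g(q)$ over the blocks of the group is $(1\pm1/\ell)hI$.

\smallskip
\emph{II. A flow.} At least $(1-C/\ell)n/h$ lanes have all their rows in the square and contain no repainted row. Send a unit flow along such a lane. Within a slab, divide it among the rows in proportion to the conductances of the dashes. Between two slabs, redistribute it along the vertical edges of the repainted black column. Each of these edges carries at most $1$. Repainting has only increased the conductances in this lane, so the energy spent in one slab is at most
\[
\frac L{(1-1/\ell)\,h\,g(q)}+h .
\]
Within one group the lane thus spends at most $(1+C/\ell)LI+h^2$, and $h^2\le LI/\ell$. It meets at most $n/(hL)+1$ groups in the square, so its energy is at most $(1+C/\ell)nI/h$. Different lanes use disjoint edges. Averaging their flows gives $1/K_\delta\le(1+C/\ell)I$.

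\smallskip
\emph{III. A potential.} Let $k=\lfloor n/(hL)\rfloor$. In each band, let $u$ depend only on the column. It starts at $0$, rises by $1/k$ across each of the first $k$ groups, and then stays at $1$. Across a block of density $q$ it rises by $1/(kSg(q))$, in equal steps over the first $L-1$ columns. In these columns repainting has only decreased the conductances. So the horizontal edges of one group have energy at most
\[
\sum_{\text{blocks}}\frac{(1+1/\ell)Hg(q)}{(L-1)k^2S^2g(q)^2}=\frac{(1+1/\ell)H}{(L-1)k^2S}\le\frac{(1+C/\ell)H}{k^2hLI}.
\]
The gradient vanishes on vertical edges, except on those that join two bands. These are owned by the repainted white rows, and on them $|\nabla u|\le1/k$. Their energy in one group is at most $\delta hL/k^2\le H/(\ell k^2hLI)$. At most $k(n/H+1)$ groups contribute. Hence $K_\delta\le(1+C/\ell)/I$.
\end{proof}

As $\delta\downarrow0$, Proposition~\ref{prop:spectral} gives $K_\delta\to B$ and $\delta/K_\delta\to W$. Apply Lemma~\ref{lem:laminate} to the measures of Proposition~\ref{prop:cheb}. For large $\ell$, $2\le m\le\ell$, $n\ge\ell^{34}$ and $\sigma^2\ge\ell^{44}$, we obtain an
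\begin{equation}\label{eq:pair}
\Big(n,\ (1+C/\ell)\,m,\ Cn^2\big((\ell^{44}/\sigma^2)^m+e^{-\ell/3}\big)\Big)\text{-pair}.
\end{equation}
This requires $\sigma$ to exceed a power of $m$. For weaker noise we amplify a pair recursively. The recursion loses little because, in the plane, two pictures can be wired together at a logarithmic cost.

\begin{lemma}\label{lem:wire}
Consider a black rectangle of height $n\ge2$ and width $w$, where $\max\{2,n/2\}\le w\le3n$. Prescribe two probability distributions on its rows. On the edges owned by the rectangle there is a unit flow of energy at most $C\log n$ that enters on the left with the first distribution and leaves on the right with the second.
\end{lemma}

\begin{proof}
By convexity, we may assume that the flow enters in a single row $j_1$ and leaves in a single row $j_2$. Choose a row $J$ uniformly at random. Let $j(t)$ be the piecewise linear function with values $j_1,J,j_2$ at $t=1,(w+1)/2,w$. Its slope is at most $8$ in modulus. Consider the path that crosses column $t$ in row $\lfloor j(t)\rfloor$ and moves vertically between consecutive columns.

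The path uses at most $10$ edges owned by column $t$, all within $10$ rows of $j(t)$. With $d=\min\{t-1,w-t\}$, the coefficient of $J$ in $j(t)$ is $2d/(w-1)$. So each of these edges is used with probability at most $C/(1+d)$. The mean of the unit flow along the path therefore has energy at most $\sum_t10C/(1+d)\le C\log n$.
\end{proof}

\begin{lemma}\label{lem:double}
Suppose that an $(n,R,\eta)$-pair exists, with $n\ge2$. Then for all integers $J\ge0$ and $N\ge3^{J+1}n$ there is an
\[
\big(N,\ 2^J(R+C\log n),\ N^2(8\eta)^{2^J}\big)\text{-pair}.
\]
\end{lemma}

\begin{proof}
\emph{I. Arrays.} Arrange $k^2$ pictures of side $n$, called cells, in a square $k\times k$ array. Separate adjacent columns and adjacent rows of cells by gaps of width between $n$ and $3n$. Paint the rectangles between horizontally adjacent cells black, and the rest of the gaps white.

A cell with $B\ge1/R$ carries a unit current on its black edges, of energy at most $R$. By the maximum principle, its entrance and exit distributions are non-negative. Lemma~\ref{lem:wire} joins the currents of adjacent cells. Hence, if $a$ rows of the array consist of cells with $B\ge1/R$, the whole picture satisfies
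\begin{equation}\label{eq:array}
B\ge\frac a{k(R+C\log n)} .
\end{equation}
Applying the same argument to $X^\dagger$ gives this bound for $W$, with columns in place of rows.

\smallskip
\emph{II. Doubling.} Take $k=2$ and gaps of width $n$. A cell of \emph{type} $a$ is an independent sample from $\pi_a$. Given two bits $a$ and $b$, arrange the types as
\[
\begin{pmatrix}a&b\\1-b&1-a\end{pmatrix}.
\]
Let $a$ be uniform. Take $b=a$ for the new law $\pi_1'$, and $b=1-a$ for $\pi'_0$. Under $\pi_1'$ one row consists of cells of type $1$. Under $\pi_0'$ one column consists of cells of type $0$.

Let $Q_a$ be the law of the data on two cells of types $a$ and $1-a$. Write $Q_1=(1+\phi)\bar Q$ and $Q_0=(1-\phi)\bar Q$, where $\bar Q=(Q_0+Q_1)/2$. The two diagonals of the array have laws $Q_a$ and $Q_b$. So under $\pi_1'$ and $\pi_0'$ the data on the four cells have densities $1\pm\phi\otimes\phi$ with respect to $\bar Q\otimes\bar Q$. For $|x|\le1$,
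\[
x^2\le\big(\sqrt{1+x}-\sqrt{1-x}\big)^2\le2x^2 .
\]
The first inequality and subadditivity give $\int\phi^2d\bar Q\le2\eta$. The second gives $D(\pi_0',\pi_1')\le2(2\eta)^2$. By \eqref{eq:array}, we have built a $(3n,\,2(R+C\log n),\,8\eta^2)$-pair.

Since $\sum_j2^{-j}\log(3^jn)\le C\log n$, repeating this $J$ times gives a pair with parameters $n'=3^Jn$, $2^J(R+C\log n)$ and $(8\eta)^{2^J}$.

\smallskip
\emph{III. Tiling.} Let $k\ge2$ be the largest integer with $(2k-1)n'\le N$. Fill the screen with a $k\times k$ array of independent cells from the last pair, all of the same type. The gaps have width $n'$, except for one in each direction, which absorbs the remainder. Apply \eqref{eq:array} with $a=k$, the bound $\log n'\le C2^J\log n$, and subadditivity.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Step 0 takes $O(N^2\log N)$ operations. Step 2 applies $\Pi$ fewer than $m^2$ times, and \eqref{eq:cond} implies $m\le C\log N$. With Lemma~\ref{lem:CZ}, this proves the first claim.

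By Proposition~\ref{prop:fejer}, the sum $\sum_kp_{m,k}M_k(X)$ is at least $(1+\alpha)/m$ if $W\ge(1+\alpha)/m$. It is at most $(1-\alpha/2)/m$ if $B\ge(1+\alpha)/m$. On the event of Theorem~\ref{thm:moments}, replacing $M_k(X)$ by $\widehat M_k$ changes the sum by at most $6^m(C'_\alpha/C_\alpha)^{m-1}$. For large $C_\alpha$ this is less than $\alpha/(2m)$ for all $m\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Write $x=\log N/\log\sigma$ when $\sigma>1$.

\smallskip
\emph{I. Attainability.} Take $y=\sqrt{\log N}$. In part 1 take $m=\lceil(1+\zeta/2)/\kappa\rceil$. Then, for large $N$,
\[
2\le m\le\lceil x\rceil\qquad\text{and}\qquad m-1<\frac{1+\zeta/2}{1+\zeta}\lceil x\rceil .
\]
Under either assumption on $x$, this gives $\limsup(m-1)/x<1$. Since $\sigma\to\infty$, we have $(C_\alpha\bs)^{m-1}=N^{(1+o(1))(m-1)/x}$. So \eqref{eq:cond} holds for a small $\alpha\le\zeta/2$ and all large $N$, and Theorem~\ref{thm:alg} applies. In part 2 take $\alpha=1/2$ and $m=\lceil2/\kappa\rceil$. Then $(C_{1/2}\bs)^{m-1}\le N^{1/4}$ if the constant in $\kappa$ is large enough.

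\smallskip
\emph{II. Lower bound for $\sigma\to\infty$.} Let $\mu=\lceil x\rceil$ if $x$ has a finite limit, and $\mu=\lceil(1+\zeta/2)x\rceil$ otherwise. Then $\liminf\mu/x>1$ and $\limsup\mu\kappa<1$ for $\kappa=(1-\zeta)\kappa^*$. Since $N^2=\sigma^{2x}$, it suffices to construct an
\begin{equation}\label{eq:goal}
\big(N,\ (1+o(1))\mu,\ N^2\sigma^{-(2-o(1))\mu}\big)\text{-pair}.
\end{equation}
Put $\ell=\lceil\log^3\sigma\rceil$. Uniformly in $2\le m\le\log\sigma$ and $n\ge\ell^{34}$, the pair \eqref{eq:pair} has parameters
\[
\big(n,\ (1+o(1))m,\ n^2\sigma^{-(2-o(1))m}\big).
\]
If $\mu\le\log\sigma$, take $m=\mu$ and $n=N$. This is allowed because $N\ge\sigma\ge\ell^{34}$ for large $N$.

If $\mu>\log\sigma$, let $J$ be the least positive integer such that $m=\lceil\mu/2^J\rceil\le\log\sigma$. Then $m>\frac12\log\sigma$, and so
\[
\mu\le2^Jm\le\frac m{m-1}\,\mu=(1+o(1))\mu .
\]
Take $n=\ell^{34}$. Then $\log n=o(m)$ and $8n^2=\sigma^{o(1)}$. Also $3^{J+1}n\le3\mu^2\ell^{34}$, which is bounded by a power of $\log N$. Lemma~\ref{lem:double} now gives \eqref{eq:goal}.

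\smallskip
\emph{III. Lower bound for fixed $\sigma$.} We construct pairs on the $N\times N$ screen, for large $N$, such that
\begin{equation}\label{eq:fixed}
R\le C\log N/\log\bs
\end{equation}
and the total variation distance between the two laws of the data is bounded away from $1$.

Let $\sigma\ge8$. The blank and the black $2\times2$ pictures form a $(2,1,\sigma^{-2})$-pair, and $8\sigma^{-2}\le1/\sigma$. Lemma~\ref{lem:double} with $3x\le2^J<6x$ gives an $(N,Cx,1/N)$-pair.

Let $\sigma<8$, and put $k=\lceil N/2\rceil$. Paint the rectangles $[1,k-1]\times[k,N]$ and $[k+1,N]\times[1,k]$ black. Paint $[1,k]\times[1,k-1]$ and $[k,N]\times[k+1,N]$ white. Only the pixel $(k,k)$ remains. By Lemma~\ref{lem:wire}, $B\ge c/\log N$ if it is black. By the same lemma applied to $X^\dagger$, $W\ge c/\log N$ if it is white. The total variation distance is that between two normal laws with variance $\sigma^2$ and means $0$ and $1$.
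\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Any $k$ disjoint black crossings give $k$ edge-disjoint black paths in the network, of total length at most $2N^2$. Sending $1/k$ along each shows that $B\ge k^2/(2N^2)$. The same holds for white crossings and $W$, so the first claim follows from part 2 of Theorem~\ref{thm:threshold}.

For the second claim, choose $\alpha>0$ with $b(2-4\alpha)>1$. Apply Theorem~\ref{thm:alg} to each window, with $m=\lceil2/\kappa\rceil$ and $y=n^{1-2\alpha}$. For large $N$, the probability of any error is at most $CN^2\exp(-n^{2-4\alpha})$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimation}]
We take $y=\sqrt{\log N}$ throughout.

\smallskip
\emph{I. General functionals.} Let $\mathcal N$ be the set of probability measures whose moments of orders $k<m$ are within $1/\log N$ of $\widehat M_k$. Since $\gamma(m-1)<1$, Theorem~\ref{thm:moments} with a small $\alpha$ shows that $\nu_X\in\mathcal N$ with probability tending to one. By weak compactness, the set $\Psi(\mathcal N)$ has diameter at most $2E_m(\Psi)+o(1)$, uniformly in the data. The midpoint of its extreme values is the required estimator.

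For the lower bound, take $\nu$ and $\nu'$ attaining $E_m(\Psi)$. By Carath\'eodory's theorem, each can be replaced by a finitely supported measure with the same moments up to any given order. If this order is large, the moments of orders less than $m$ still agree, and $\Psi(\nu)-\Psi(\nu')>2E_m(\Psi)-\zeta$. Apply Lemma~\ref{lem:laminate} with $n=N$ and $\ell=\lceil\log^3N\rceil$. Since $\gamma m>1$, we get $D(\pi_\nu,\pi_{\nu'})\to0$.

On the support of $\pi_\nu$ we have $I_\delta(\nu_X)\to I_\delta(\nu)$ uniformly, for each $\delta\in(0,1]$. The function $\delta\mapsto I_\delta(\nu)$ determines $\nu$, as its expansion at $\delta=1$ gives all moments. By compactness, $\Psi(\nu_X)\to\Psi(\nu)$ uniformly on this support, and likewise for $\nu'$. An estimate with error less than $E_m(\Psi)-\zeta$ therefore identifies the law from which $X$ was drawn. Under one of the two laws, this fails with probability at least $1/2-o(1)$.

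\smallskip
\emph{II. Formula \eqref{eq:Em}.} Proposition~\ref{prop:cheb} shows that $E_m$ is at least the stated value. For the converse put
\[
\beta=\frac{2\rho^m}{1+\rho^{2m}}=\frac1{T_m\big(\frac{1+\delta}{1-\delta}\big)},\qquad
S_\delta(q)=\frac{1-\beta\,T_m(1-2q)}{g_\delta(q)} .
\]
The numerator vanishes at the zero of $g_\delta$, so $S_\delta$ is a polynomial of degree less than $m$. For every $\nu$,
\begin{equation}\label{eq:S}
(1-\beta)I_\delta(\nu)\le\int S_\delta\,d\nu\le(1+\beta)I_\delta(\nu).
\end{equation}
Hence $2E_m\le\log\frac{1+\beta}{1-\beta}=2\log\frac{1+\rho^m}{1-\rho^m}$.

\smallskip
\emph{III. Upper bound for fixed $\sigma$.} Take $m-1=\lfloor c\log N/\log\bs\rfloor$, and put $S_1=1$. Estimate $1/K_\delta(X)$ by substituting $\widehat M_k$ for $q^k$ in $S_\delta$. For $\delta\ge\delta_0$ we have $|S_\delta|\le2/\delta_0$ on $[0,1]$. By \eqref{eq:lagrange} and Cauchy's estimate on $|q|=2$, the moduli of the coefficients of $S_\delta$ add up to at most $4(8e)^m/\delta_0$.

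Let $c$ be a small absolute constant. Theorem~\ref{thm:moments} with $\alpha=1/2$ shows that, with probability tending to one, the estimate is within $N^{-1/4}$ of $\int S_\delta\,d\nu_X$ for all $\delta\ge\delta_0$. By \eqref{eq:S} and $I_\delta\ge1$, its relative error is at most $\beta+N^{-1/4}$. Finally,
\[
\beta\le2e^{-2m\sqrt{\delta_0}}\le2N^{-2c\sqrt{\delta_0}/\log\bs}.
\]

\emph{IV. Lower bound for fixed $\sigma$.} Take a pair as in \eqref{eq:fixed}, and any pictures $X_0$ and $X_1$ in the supports of $\pi_0$ and $\pi_1$. For $\operatorname{Re}s>0$ put
\[
A_a(s)=\int\frac{d\nu_{X_a}(q)}{q/s+(1-q)s},\qquad\Delta(s)=\frac1{1+A_1(s)}-\frac1{1+A_0(s)} .
\]
The functions $A_a$ are analytic with positive real part, so $|\Delta|\le1$. For $0<s\le1$ we have $A_a(s)=s/K_{s^2}(X_a)$. At $s_1=1/(2R)$,
\[
A_1(s_1)\le s_1/B(X_1)\le1/2,\qquad A_0(s_1)\ge W(X_0)/s_1\ge2 .
\]
Hence $\Delta(s_1)\ge1/3$.

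Let $s_0=\sqrt{\delta_0}$, and slit the right half-plane along $[s_0,2s_0]$. For large $N$ we have $s_1\le s_0/2$, after increasing $R$ to the right side of \eqref{eq:fixed} if necessary. By scaling and Hopf's lemma, the harmonic measure of the slit seen from $s_1$ is then at least $cs_1/s_0$. Since $\log|\Delta|$ is subharmonic and non-positive,
\[
\max_{s_0\le s\le2s_0}|\Delta(s)|\ge\exp(-Cs_0R)\ge N^{-C\sqrt{\delta_0}/\log\bs}.
\]
On the slit, $|\Delta(s)|\le|\log K_{s^2}(X_1)-\log K_{s^2}(X_0)|$ and $s^2\in[\delta_0,1]$. So the functions $\log K_\delta$ arising from the two supports are at least this far apart in the supremum norm. An estimate with less than half this error identifies the law from which $X$ was drawn. By the choice of the pair, this fails with probability bounded away from zero. The factor $1/2$ is absorbed by increasing $C$.
\end{proof}

\begin{thebibliography}{99}

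\bibitem[Arias-Castro et~al.(2011)]{ACD}
E.~Arias-Castro, E.~J. Cand\`es and A.~Durand. Detection of an anomalous cluster in a network. \emph{Ann. Statist.} 39, 2011.

\bibitem[Arias-Castro et~al.(2008)]{ACHZ}
E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason and O.~Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36, 2008.

\bibitem[Arias-Castro and Grimmett(2013)]{AG}
E.~Arias-Castro and G.~R. Grimmett. Cluster detection in networks using percolation. \emph{Bernoulli} 19, 2013.

\bibitem[Balakrishnan et~al.(2012)]{BRSSW}
S.~Balakrishnan, A.~Rinaldo, D.~Sheehy, A.~Singh and L.~Wasserman. Minimax rates for homology inference. \emph{AISTATS}, 2012. arXiv:1112.5627.

\bibitem[Belovs and Reichardt(2012)]{BR}
A.~Belovs and B.~W. Reichardt. Span programs and quantum algorithms for $st$-connectivity and claw detection. \emph{European Symposium on Algorithms}, 2012.

\bibitem[Bergman(1978)]{Bergman}
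D.~J. Bergman. The dielectric constant of a composite material: a problem in classical physics. \emph{Phys. Rep.} 43, 1978.

\bibitem[Biskup et~al.(2014)]{BSW}
M.~Biskup, M.~Salvi and T.~Wolff. A central limit theorem for the effective conductance: linear boundary data and small ellipticity contrasts. \emph{Comm. Math. Phys.} 328, 2014.

\bibitem[Cai and Low(2011)]{CL}
T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.

\bibitem[Chatterjee and Zeitouni(2018)]{CZ}
S.~Chatterjee and O.~Zeitouni. Thresholds for detecting an anomalous path from noisy environments. \emph{Ann. Appl. Probab.} 28, 2018. arXiv:1704.05991.

\bibitem[Cook and Stefanski(1994)]{CS}
J.~R. Cook and L.~A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89, 1994.

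\bibitem[Etter and Ying(2020)]{EY}
P.~A. Etter and L.~Ying. Operator shifting for noisy elliptic systems. arXiv:2010.09656, 2020.

\bibitem[Golden and Papanicolaou(1983)]{GP}
K.~Golden and G.~Papanicolaou. Bounds for effective parameters of heterogeneous media by analytic continuation. \emph{Comm. Math. Phys.} 90, 1983.

\bibitem[Grafakos(2014)]{Grafakos}
L.~Grafakos. \emph{Classical Fourier Analysis}, 3rd edition. Springer, 2014.

\bibitem[Jeffery and Kimmel(2017)]{JK}
S.~Jeffery and S.~Kimmel. Quantum algorithms for graph connectivity and formula evaluation. \emph{Quantum} 1, 2017. arXiv:1704.00765.

\bibitem[Jodeit(1970)]{Jodeit}
M.~Jodeit. Restrictions and extensions of Fourier multipliers. \emph{Studia Math.} 34, 1970.

\bibitem[Langovoy and Wittich(2011)]{LW}
M.~Langovoy and O.~Wittich. Robust nonparametric detection of objects in noisy images. arXiv:1102.4811, 2011.

\bibitem[Langovoy et~al.(2011)]{LWD}
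M.~Langovoy, O.~Wittich and L.~Davies. Unsupervised nonparametric detection of unknown objects in noisy images based on percolation theory. arXiv:1102.5019, 2011.

\bibitem[Lepski et~al.(1999)]{LNS}
O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.

\bibitem[Lugosi and Mendelson(2021)]{LM}
G.~Lugosi and S.~Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.} 49, 2021.

\bibitem[Lyons and Peres(2016)]{LP}
R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem[Mattei et~al.(2020)]{MMP}
O.~Mattei, G.~W. Milton and M.~Putinar. An extremal problem arising in the dynamics of two-phase materials that directly reveals information about the internal geometry. arXiv:2007.13964, 2020.

\bibitem[Milton(2002)]{Milton}
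G.~W. Milton. \emph{The Theory of Composites}. Cambridge University Press, 2002.

\bibitem[Wu and Yang(2020)]{WY}
Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.

\end{thebibliography}

\end{document}
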